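# Near-Minimax Secure Distributed State Estimation over Time-varying Networks, and the Exact Stability Threshold for Analog Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a sensor network can track a noisy LTI system when some nodes are Byzantine and messages are lost or delayed. We give one algorithm for all system matrices and all patterns of losses and delays. It uses the system model and the list of admissible adversarial sets, but neither the pattern nor the noise level. If the unstable eigenvalues are semisimple, its worst-case error at every node and time is within a constant factor of that of the best deterministic algorithm, even one that knows the pattern in advance. Otherwise the factor is polynomial in an age of information that we define. For Bernoulli erasures, and for finite Markov link processes with a fully supported initial law, we obtain a necessary and sufficient condition for mean-square stability. With independent erasures of probability $p$, it reads $|\lambda|^2p^{\kappa_\lambda}<1$ for every unstable eigenvalue $\lambda$, where $\kappa_\lambda$ is a minimum cut size after two adversarial sets are deleted. The algorithm's messages do not grow in dimension with time, but can be exponentially large in the number of nodes. We therefore also give a filter that sends two numbers and a time-stamp per mode. For $f$-local adversaries, real simple unstable eigenvalues and a known noise bound, it needs only strong $r$-robustness with $r\ge 2f+1$ and $|\lambda|^2p^{r-2f}<1$.

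## I. Introduction

Suppose that the sensors of a network must each track an unstable process, that some of them lie, and that their links fail from time to time. A node then has two reasons to distrust an estimate: it may be old, or it may be forged. Preferring recent data helps a liar who falsifies time-stamps. Waiting for confirmation lets the process drift. Noise makes matters worse, since honest estimates of different ages then disagree as well. This paper determines the accuracy that can be guaranteed in this situation.

**Related Work:** Our starting point is the paper of Mitra and Sundaram [1], which treats a noise-free plant with real, distinct eigenvalues and $f$-local adversaries. Its main result, Theorem 1, proves exponential convergence if the network is strongly $(2f+1)$-robust and certain preselected acyclic subgraphs reappear in every window of $T+1$ steps. Its Theorem 2 gives a sufficient condition for mean-square stability over erasure channels on strongly $(mf+1)$-robust networks with $m\geq3$. The authors ask whether memory allows higher erasure probabilities.

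Later work covers arbitrary spectra on fixed graphs and proves a necessary pair-cut condition [2], which parallels a condition for reliable broadcast [3]. Mobile agents are treated in [4]. Freshness indices are used for time-varying graphs in [5], whose Byzantine result concerns a scalar noise-free plant under joint strong $(3f+1)$-robustness. For time-varying networks with adversaries, these estimation results give sufficient conditions only.

Without adversaries, relaying the freshest estimate is optimal, and mean-square stability is decided by the cut most likely to fail [6], [7]; see [8] for two sensors. For a single fixed message, Byzantine-tolerant communication over dynamic networks is studied in [9], [10].

We borrow several ideas. Freshest-record relaying comes from [5], [6], and the comparison of estimates built from different subsets of sensors from [11]. Weighting discrepancies by their expected size resembles Lepskii's method [12]. Our lower bounds use the two-execution argument found in [2], [3]. Our local filter combines Marzullo's interval fusion [13] with certified propagation [14], [10].

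**Contributions:** There are three.

First, we identify a quantity, the *secure age*, that governs the best achievable error for every pattern of losses and delays (Theorem 1). Our upper and lower bounds agree up to a constant when the unstable eigenvalues are semisimple, and up to a polynomial in the age otherwise. This removes the spectral, robustness and recurrence assumptions of [1, Theorem 1], allows noise, and adds a converse. It also characterizes the graph sequences on which bounded noise permits bounded error (Corollary 1).

Second, we find the exact mean-square stability threshold for Bernoulli and Markov erasures, and the optimal exponential rate of the noise-free error in the unstable modes (Theorem 2). This answers the question of [1]. For Bernoulli erasures, the threshold is unchanged if each packet holds one real number (Proposition 2).

Third, because the optimal algorithm can be expensive, we give a cheap local filter for $f$-local adversaries, real simple unstable eigenvalues and a known noise bound (Theorem 3). Its erasure condition is the best one that follows from strong $r$-robustness alone.

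## II. System and Attack Model

**Notation:** The baseline graph is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ on $N$ nodes, and $\mathcal N_i$ is the set of in-neighbors of node $i$. Norms are Euclidean. Let $\Lambda_U$ be the set of eigenvalues of $A$ with $|\lambda|\ge1$. We call these unstable and assume $\Lambda_U\neq\emptyset$.

For $\lambda\in\Lambda_U$, let $V_\lambda\subseteq\mathbb C^n$ be its generalized eigenspace, $P_\lambda$ its spectral projector, and $d_\lambda$ the size of its largest Jordan block. Put $P_U=\sum_{\lambda\in\Lambda_U}P_\lambda$ and

$$h_\lambda(a)=1+|\lambda|+\dots+|\lambda|^a,\qquad g_\lambda(a)=(1+a)^{d_\lambda-1}h_\lambda(a).$$

The letter $c$ denotes a positive constant that may change from line to line. Through Section V it depends only on $A,C_1,\dots,C_N$. The Jordan form gives

$$\sum_{s=0}^a\|A^sP_\lambda\|\le c\,g_\lambda(a).\tag{1}$$

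**System Model:** The plant and the measurements are

$$x[k+1]=Ax[k]+w[k],\qquad y_i[k]=C_ix[k]+v_i[k],\tag{2}$$

with $x[k]\in\mathbb R^n$. We set all signals to zero at negative times, except that $w[-1]=x[0]$. Then (2) holds for all integers $k$. Define

$$\nu[t]=\max\{\|w[t]\|,\|v_1[t]\|,\dots,\|v_N[t]\|\},\qquad \nu[s,k]=\max_{s\le t\le k}\nu[t].$$

The *noise-free* case, which is the model of [1], has $\nu[t]=0$ for $t\ge0$.

**Communication Model:** A *pattern* is any set of deliveries $(j,s)\to(i,t)$ with $(j,i)\in\mathcal E$ and $0\le s<t$. Such a delivery means that what $j$ sends to $i$ at time $s$ is available to $i$ at time $t$. A *graph sequence* $\mathcal E[k]\subseteq\mathcal E$ is the pattern consisting of $(j,k)\to(i,k+1)$ for $(j,i)\in\mathcal E[k]$. The edges of $\mathcal E[k]$ are *active* at step $k$. Nodes share a clock, and a receiver knows which neighbor sent each message.

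**Adversary Model:** An unknown, fixed set $\mathcal A$ of nodes is Byzantine, and the other nodes are *regular*. The set $\mathcal A$ belongs to a given family $\mathfrak F$ that contains $\emptyset$. In the $f$-total model, $\mathfrak F$ consists of the sets of size at most $f$. In the $f$-local model of [1], it consists of the sets $F$ with $|\mathcal N_i\cap F|\le f$ for all $i\notin F$. We write $\mathfrak F_i=\{F\in\mathfrak F:i\notin F\}$.

Byzantine nodes are omniscient and may collude. They may send arbitrary messages, different ones to different neighbors, or nothing.

**Objective:** Regular nodes run a deterministic algorithm. At time $k$, node $i$ computes its messages and an estimate $\hat x_i[k]$ from its *view*, that is, its measurements and received messages up to time $k$. Its error is $e_i[k]=\hat x_i[k]-x[k]$.

Fix a pattern and $\theta>0$. The *worst-case error* $R_i[k]$ of an algorithm is the supremum of $\|e_i[k]\|$ over all $\mathcal A\in\mathfrak F_i$, all attacks, and all trajectories with $\nu[t]\le\theta$ for $t\ge-1$. The *minimax error* $R_i^*[k]$ is the infimum of $R_i[k]$ over all algorithms. These algorithms may depend on the entire pattern and on $\theta,i,k$, and may use unlimited messages. We want one algorithm whose worst-case error is close to $R_i^*[k]$ in all cases.

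## III. Preliminaries

A set $Y\subseteq\mathcal V$ *detects* $\lambda$ if no eigenvector $u$ of $\lambda$ satisfies $C_ju=0$ for all $j\in Y$. The nodes that detect $\lambda$ on their own form the set $\mathcal S_\lambda$ of *source nodes*, which may be empty.

Let $O_j$ be the observability matrix of $(A,C_j)$. Its kernel is invariant under $A$, and hence under $P_\lambda$, which is a polynomial in $A$. Every nonzero invariant subspace of $V_\lambda$ contains an eigenvector. Thus, if $Y$ detects $\lambda$, the map $z\mapsto(O_jz)_{j\in Y}$ is injective on $V_\lambda$.

Node $j$ summarizes its last $n$ measurements in the *record*

$$\tilde x_j[t]=A^{n-1}O_j^{+}\operatorname{col}\big(y_j[t-n+1],\dots,y_j[t]\big),$$

where $O_j^+$ is the pseudo-inverse.

**Lemma 1.** *We have $\tilde x_j[t]-x[t]=u+\epsilon$ with $u\in\ker O_j$ and $\|\epsilon\|\le c\,\nu[t-n+1,t]$.*

*Proof.* Let $x_0=x[t-n+1]$. Up to terms of norm at most $c\,\nu[t-n+1,t]$, the stacked measurements equal $O_jx_0$ and $x[t]$ equals $A^{n-1}x_0$. Take $u=A^{n-1}(O_j^+O_j-I)x_0$. ∎

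We next describe the information that reaches a node while avoiding a set $H\subseteq\mathcal V$. Write $(j,s)\leadsto_H(i,k)$ if $(i,k)$ can be reached from $(j,s)$ by deliveries and waiting steps $(l,t)\to(l,t+1)$, with all nodes involved outside $H$. For $i\notin H$ and $0\le s\le k$, let

$$Z_i^H[s,k]=\{j:(j,s)\leadsto_H(i,k)\}.$$

This set equals $\{i\}$ at $s=k$ and grows as $s$ decreases.

**Definition 1 (Secure age).** Let $a^H_{i\lambda}[k]$ be the least $a\in\{0,\dots,k\}$ such that $Z_i^H[k-a,k]$ detects $\lambda$, and let it be $k+1$ if there is none. The *secure age* of $\lambda$ at node $i$ against $F\in\mathfrak F_i$, and its worst-case value, are

$$\alpha_{i\lambda}[k;F]=\max_{F'\in\mathfrak F_i}a_{i\lambda}^{F\cup F'}[k],\qquad \bar\alpha_{i\lambda}[k]=\max_{F\in\mathfrak F_i}\alpha_{i\lambda}[k;F].$$

The next lemma explains why two adversarial sets are removed.

**Lemma 2.** *Fix an algorithm, sets $F,F'\in\mathfrak F$, and two trajectories of (2) with measurements $y$ and $y'$. Let $H=F\cup F'$. There are causal attacks, by $F$ on the first trajectory and by $F'$ on the second, with the following property for every pattern. If $i\notin H$ and $y_j[s]=y'_j[s]$ whenever $(j,s)\leadsto_H(i,k)$, then $\hat x_i[k]$ is the same in both executions.*

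*Proof.* Nodes of $F\cap F'$ are silent in both executions. Every other node of $H$ is regular in exactly one execution. In the other, it copies the messages that it sends when regular. Since deliveries take at least one step, this defines both executions by induction on time, without using the future of the pattern. Every node of $H$ sends the same messages in both.

We show by induction on $t$ that $l$ has the same view at time $t$ in both executions whenever $(l,t)\leadsto_H(i,k)$. Its measurements agree by hypothesis. Consider a message that it has received, sent by $j$ at time $s<t$. If $j\in H$, the message agrees by construction. Otherwise $j$ is regular in both executions and $(j,s)\leadsto_H(i,k)$, so the message agrees by induction. ∎

**Definition 2 ($\lambda$-cut).** A *$\lambda$-cut* is a pair $(H,Y)$ in which $H$ is a union of two members of $\mathfrak F$, and $Y\subseteq\mathcal V\setminus H$ is nonempty and does not detect $\lambda$. Its *boundary* is

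$$\partial(H,Y)=\{(j,l)\in\mathcal E:\ j\notin H\cup Y,\ l\in Y\}.$$

Let $\kappa_\lambda$ be the least size of such a boundary, with $\kappa_\lambda=\infty$ if there is no $\lambda$-cut.

For a graph sequence and a $\lambda$-cut $(H,Y)$, two facts follow directly from the definitions.

- **(F1)** If $Z_i^H[s+1,k]=Y$, then $Z_i^H[s,k]=Y$ exactly when no edge of $\partial(H,Y)$ is active at step $s$.
- **(F2)** If $i\in Y$ and no edge of $\partial(H,Y)$ is active at steps $s,\dots,k-1$, then $Z_i^H[s,k]\subseteq Y$.

As in [1], a graph is *strongly $r$-robust* w.r.t. $\mathcal S_\lambda$ if every nonempty $Y\subseteq\mathcal V\setminus\mathcal S_\lambda$ contains a node with at least $r$ in-neighbors outside $Y$.

**Lemma 3.** *In the $f$-local model, if $\mathcal G$ is strongly $r$-robust w.r.t. $\mathcal S_\lambda$, then $\kappa_\lambda\ge r-2f$.*

*Proof.* The set $Y$ of a $\lambda$-cut contains no source node. So one of its nodes has at least $r$ in-neighbors outside $Y$, and at most $2f$ of them lie in $H$. ∎

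**Example 1.** The number $\kappa_\lambda$ can be much larger than this bound. Take a scalar unstable plant and the $f$-local model on a complete graph, with between $2f+1$ and $N-1$ source nodes. Every $\lambda$-cut has $|H|\le2f$ and $1\le|Y|\le N-2f-1$. Hence

$$|\partial(H,Y)|\ge|Y|\,(N-2f-|Y|)\ge N-2f-1,$$

with equality when $|Y|=1$ and $|H|=2f$. Thus $\kappa_\lambda=N-2f-1$. With exactly $2f+1$ sources, the graph is only strongly $(2f+1)$-robust.

## IV. Secure State Estimation under Arbitrary Losses and Delays

Node $i$ keeps one *table* for each set $H=F\cup F'$ with $F,F'\in\mathfrak F_i$. For each $j\in\mathcal V$, a table has an entry $(t_j,\xi_j)$ consisting of a time-stamp and a vector in $\mathbb R^n$. All entries start as $(-1,0)$. At time $k$, node $i$ performs the following steps.

1. **Relaying.** In table $H$, it sets its own entry to $(k,\tilde x_i[k])$. For $j\ne i$, it compares its entry $j$ with entry $j$ of each table $H$ just received from a sender outside $H$, and keeps one with the largest time-stamp. Malformed entries and time-stamps above $k$ are ignored. It then sends all its tables to its out-neighbors.

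2. **Fusion.** For each $\lambda\in\Lambda_U$ and each table $H$, it finds the least $b^H\in\{0,\dots,k\}$ such that $S=\{j:t_j\ge k-b^H\}$ detects $\lambda$. It computes
$$\hat z^H=\arg\min_{z\in V_\lambda}\sum_{j\in S}\big\|O_j\big(z-A^{k-t_j}P_\lambda\xi_j\big)\big\|^2.\tag{3}$$
If there is no such $b^H$, it sets $b^H=k+1$ and $\hat z^H=0$.

3. **Selection.** For each $\lambda\in\Lambda_U$, it chooses $(\hat F,\hat z_{i\lambda}[k])\in\mathfrak F_i\times V_\lambda$ to minimize
$$J(F,z)=\max_{F'\in\mathfrak F_i}\frac{\|z-\hat z^{F\cup F'}\|}{g_\lambda(b^{F\cup F'})},\tag{4}$$
breaking ties by a fixed rule. It outputs $\hat x_i[k]=\operatorname{Re}\sum_{\lambda\in\Lambda_U}\hat z_{i\lambda}[k]$.

The minimum in (4) exists because $J(F,\cdot)$ is continuous and coercive. We call this the Age-Weighted Secure Estimation (AWSE) algorithm.

**Remark 1.** The set $\hat F$ need not be the true adversarial set. What matters is that the table $\hat F\cup\mathcal A$ is uncorrupted and appears in both $J(\hat F,\cdot)$ and $J(\mathcal A,\cdot)$. The weights in (4) put tables of different ages on one scale, so no noise threshold is needed.

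**Remark 2.** The nodes must know $A$, all the $C_j$, and $\mathfrak F$. A table holds $N(n+1)$ numbers. There are at most $N^{2f}$ tables in the $f$-total model, but there can be exponentially many in the $f$-local model. Sections VI-B and VII address this cost.

## V. Analysis of the AWSE Algorithm

**Theorem 1.** *Given the system (2), there are constants $c_0,c_1,c_2>0$, depending only on $A,C_1,\dots,C_N$, such that the AWSE algorithm has the following properties for every family $\mathfrak F$, every pattern and every $k\ge0$.*

- ***(Error bound)*** *Under any attack by any $\mathcal A\in\mathfrak F$, every regular node $i$ and every $\lambda\in\Lambda_U$ satisfy*
$$\|\hat z_{i\lambda}[k]-P_\lambda x[k]\|\le c_0\,g_\lambda(\alpha)\,\nu[k-\alpha-n+1,k],\qquad \alpha=\alpha_{i\lambda}[k;\mathcal A].\tag{5}$$
*In the noise-free case, this error is zero whenever $k\ge\alpha+n-1$.*

- ***(Optimality)*** *For every node $i$ and every $\theta>0$,*
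$$c_1\theta\max_{\lambda\in\Lambda_U}h_\lambda(\bar\alpha_{i\lambda}[k])\ \le\ R_i^*[k]\ \le\ R_i[k]\ \le\ c_2\theta\max_{\lambda\in\Lambda_U}g_\lambda(\bar\alpha_{i\lambda}[k]).\tag{6}$$
*In particular, if all unstable eigenvalues are semisimple, then $R_i[k]\le(c_2/c_1)R_i^*[k]$.*

*Proof.* We omit the indices $i,\lambda,k$ from ages, and write $z=P_\lambda x[k]$.

*Step 1: tables that exclude the adversaries.* Suppose $H\supseteq\mathcal A$. We claim that, at every node $i\notin H$ and time $k$, entry $j$ of table $H$ is $(t_j,\tilde x_j[t_j])$, where $t_j$ is the largest $s$ with $(j,s)\leadsto_H(i,k)$. If there is no such $s$, the entry keeps its initial value.

This is clear for $j=i$. For $j\neq i$, a route to $(i,k)$ ends with a waiting step or with a delivery from a node outside $H$. All such senders are regular. The relaying step takes the largest time-stamp over exactly these possibilities, so the claim follows by induction on $k$.

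Consequently $\{j:t_j\ge k-a\}=Z_i^H[k-a,k]$ for $0\le a\le k$, and $b^H=a^H$.

*Step 2: accuracy of these tables.* We show that, for $H\supseteq\mathcal A$,

$$\|\hat z^H-z\|\le c_*\,g_\lambda(a^H)\,\nu[k-a^H-n+1,k],\tag{7}$$

where $c_*$ depends only on $A,C_1,\dots,C_N$.

If $a^H=k+1$, then $\hat z^H=0$ and $z=\sum_{t=-1}^{k-1}A^{k-1-t}P_\lambda w[t]$, so (7) follows from (1).

Otherwise, let $j\in S$ and take $u,\epsilon$ from Lemma 1 at time $t_j$. Then

$$A^{k-t_j}P_\lambda\xi_j-z=A^{k-t_j}P_\lambda u+A^{k-t_j}P_\lambda\epsilon-\sum_{t=t_j}^{k-1}A^{k-1-t}P_\lambda w[t].$$

The matrix $O_j$ annihilates the first term on the right. Since $k-t_j\le a^H$, the other terms have total norm at most $c\,g_\lambda(a^H)\nu[k-a^H-n+1,k]$ by (1).

By (3), $\hat z^H-z$ is the image of $\big(O_j(A^{k-t_j}P_\lambda\xi_j-z)\big)_{j\in S}$ under the pseudo-inverse of the injective map $(O_j)_{j\in S}$ on $V_\lambda$. There are finitely many choices of $S$ and $\lambda$, so (7) follows.

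*Step 3: selection.* Let $\varepsilon=c_*\nu[k-\alpha-n+1,k]$. Every table $\mathcal A\cup F'$ with $F'\in\mathfrak F_i$ satisfies (7) and has age at most $\alpha$. Hence $J(\mathcal A,z)\le\varepsilon$, and by minimality $J(\hat F,\hat z_{i\lambda}[k])\le\varepsilon$.

Let $H=\hat F\cup\mathcal A$. This table occurs in both maxima, so

$$\|\hat z_{i\lambda}[k]-z\|\le\|\hat z_{i\lambda}[k]-\hat z^H\|+\|\hat z^H-z\|\le2\varepsilon g_\lambda(a^H)\le2\varepsilon g_\lambda(\alpha).$$

This proves (5). In the noise-free case, $\nu[k-\alpha-n+1,k]=0$ as soon as $k-\alpha-n+1\ge0$.

The unstable part of the error is $P_Ue_i[k]=\operatorname{Re}\sum_\lambda(\hat z_{i\lambda}[k]-P_\lambda x[k])$. The stable part is $-(I-P_U)x[k]$, and for some $\gamma_0<1$ it satisfies

$$\|(I-P_U)x[k]\|\le c\sum_{t=-1}^{k-1}\gamma_0^{\,k-t}\nu[t].\tag{8}$$

Since $g_\lambda\geq1$, the bounds (5) and (8) give the last inequality in (6). The middle inequality holds by definition.

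*Step 4: lower bound.* Fix any algorithm and any $\lambda\in\Lambda_U$. Choose $F,F'\in\mathfrak F_i$ such that $H=F\cup F'$ has $a^H=\bar\alpha$, and call this value $a$.

Suppose first that $a\ge1$. Then $Y=Z_i^H[k-a+1,k]$ does not detect $\lambda$. Choose a unit eigenvector $u$ of $\lambda$ with $C_ju=0$ for all $j\in Y$. After multiplying it by a complex number of modulus one, we may assume $\|\operatorname{Re}u\|\ge1/\sqrt2$.

Compare the zero trajectory with the trajectory $x'$ whose only nonzero inputs are

$$w'[t]=\theta\operatorname{Re}\big((|\lambda|/\lambda)^{k-1-t}u\big),\qquad k-a\le t\le k-1.$$

These inputs have norm at most $\theta$, and $k-a\ge-1$, so $x'$ is admissible. It vanishes up to time $k-a$ and always lies in the span of $\operatorname{Re}u$ and $\operatorname{Im}u$. At time $k$ it equals $\theta h_\lambda(a-1)\operatorname{Re}u$.

If $(j,s)\leadsto_H(i,k)$, then $s\le k-a$ or $j\in Y$. In both cases $y'_j[s]=0$. By Lemma 2, there are attacks under which node $i$ outputs the same estimate on both trajectories. On one of them, its error is at least

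$$\tfrac12\|x'[k]\|\ge\frac{\theta h_\lambda(a-1)}{2\sqrt2}\ge\frac{\theta h_\lambda(a)}{2\sqrt2\,(1+|\lambda|)}.$$

If $a=0$, take a real vector $u$ of norm $\theta/\max\{1,\|C_1\|,\dots,\|C_N\|\}$. Compare the zero trajectory with the one whose only nonzero inputs are $w'[k-1]=u$ and $v'_j[k]=-C_ju$ for all $j$. All measurements up to time $k$ vanish on both. So, even without adversaries, one of the two errors is at least $\|u\|/2\geq c\theta h_\lambda(0)$. ∎

For graph sequences, Theorem 1 gives the exact condition that replaces the network assumptions of [1]. A *window* is a set of $T+1$ consecutive steps.

**Corollary 1.** *Consider a graph sequence and $\theta>0$. Some algorithm has $\sup_kR_i[k]<\infty$ at every node if and only if there is a $T$ such that, for every $\lambda\in\Lambda_U$, every $\lambda$-cut has an active boundary edge in every window. In that case AWSE is such an algorithm, and $\bar\alpha_{i\lambda}[k]\le(N-1)(T+1)$ for all $i,\lambda,k$.*

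*Proof.* Suppose $T$ exists, and move backward in time from $k$. By (F1), as long as $Z_i^H[s,k]$ does not detect $\lambda$, it gains a node within one window. It can gain at most $N-1$ nodes. This proves the age bound for $k\ge(N-1)(T+1)$. For smaller $k$, use $\bar\alpha_{i\lambda}[k]\le k+1$. Now apply (6).

If no $T$ exists, one of the finitely many cuts $(H,Y)$ has its boundary inactive over arbitrarily long intervals. By (F2), the corresponding age $\bar\alpha_{i\lambda}[k]$ is unbounded for $i\in Y$. Since $h_\lambda(a)\ge a+1$, (6) shows that $R_i^*[k]$ is unbounded. ∎

**Remark 3 (Comparison with [1, Theorem 1]).** For each $\lambda$, the hypotheses of that theorem provide a subgraph whose edges are all active in every window, and a division of the regular nodes into levels. Level $0$ consists of source nodes. A node of level $q\ge1$ has at least $2f+1$ in-neighbors in the subgraph, and the regular ones have lower levels.

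Let $H=\mathcal A\cup F'$. By $f$-locality, a node outside $H$ of positive level has a subgraph in-neighbor outside $H$ of lower level. Following such edges backward, one window at a time, gives $\alpha_{i\lambda}[k;\mathcal A]\le q(T+1)$ at level $q$.

So under those hypotheses, the noise-free error in mode $\lambda$ is zero from time $q(T+1)+n-1$ on, whereas [1] gives an exponentially decaying bound. With noise, the error is at most $c_0h_\lambda(q(T+1))$ times the recent noise level.

The polynomial gap in (6) for Jordan blocks can be closed if messages may grow with time. The argument adapts the usual factor-two bound of set-membership estimation [15].

**Proposition 1.** *There is a variant of AWSE that relays entire measurement histories and satisfies $R_i[k]\le2R_i^*[k]$ for every system, family $\mathfrak F$, pattern, $\theta$, $i$ and $k$. It uses neither the pattern nor $\theta$.*

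*Proof.* Replace each record $\tilde x_j[t]$ by $(y_j[0],\dots,y_j[t])$. For a table $H$ and $z\in\mathbb R^n$, let $J_H(z)$ be the least value of $\nu[-1,k]$ among trajectories that have $x[k]=z$ and produce the histories in the table. This function is finite, convex and coercive. Let $(\hat F,\hat x_i[k])$ minimize $\max_{F'\in\mathfrak F_i}J_{F\cup F'}(z)$ over $\mathfrak F_i\times\mathbb R^n$.

By Step 1 above, the pair $(\mathcal A,x[k])$ has value at most $\theta$. Hence $J_H(\hat x_i[k])\le\theta$ for $H=\hat F\cup\mathcal A$. So some admissible trajectory equals $\hat x_i[k]$ at time $k$ and has the true measurement $y_j[s]$ whenever $(j,s)\leadsto_H(i,k)$. Lemma 2, applied to this trajectory and the true one, gives $R_i^*[k]\ge\frac12\|\hat x_i[k]-x[k]\|$. ∎

## VI. Secure State Estimation over Random Erasure Channels

We now let the graph sequence be random. Let $\mu[k]$ be a homogeneous Markov chain on a finite set, with transition matrix $\Pi$ and an initial law that gives every state positive probability. The state $\mu[k]$ determines $\mathcal E[k]$. This allows losses that are correlated across links and over time. From here on, constants may also depend on $\mathcal G$, $\mathfrak F$ and the link statistics.

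**Definition 3 (Mean-square stability [1]).** An algorithm is *mean-square stable* (MSS) if, in the noise-free case, $E\|e_i[k]\|^2\to0$ for every initial state, every $\mathcal A\in\mathfrak F$, every attack and every regular node $i$.

For a $\lambda$-cut $(H,Y)$, let $B(H,Y)$ be the set of states in which no boundary edge is active. Let $\pi(H,Y)$ be the spectral radius of the principal submatrix of $\Pi$ indexed by $B(H,Y)$, or $0$ if this set is empty. Let $\pi_\lambda$ be the maximum of $\pi(H,Y)$ over $\lambda$-cuts, or $0$ if there are none. Define

$$\Gamma=\max_{\lambda\in\Lambda_U}|\lambda|^2\pi_\lambda.$$

In the *Bernoulli model* of [1], each link is erased with probability $p\in(0,1)$, independently over links and time. The rows of $\Pi$ are then equal, so $\pi(H,Y)=p^{|\partial(H,Y)|}$ and

$$\Gamma=\max_{\lambda\in\Lambda_U}|\lambda|^2p^{\kappa_\lambda}.\tag{9}$$

### A. Channels with unrestricted packets

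**Theorem 2.** *For the system (2), any family $\mathfrak F$ and the Markov link model above, an MSS algorithm exists if and only if $\Gamma<1$. More precisely, the following statements hold.*

- ***(Rate of convergence)*** *For every $\gamma>\Gamma$ there is a $c$ such that, in the noise-free case, AWSE satisfies $E\|P_Ue_i[k]\|^2\le c\gamma^k\|x[0]\|^2$ at every regular node under every attack.*

- ***(Stability under noise)*** *Suppose $\Gamma<1$, the noise is independent of the links, and $E\,\nu[t]^2\le\sigma^2$ for $t\ge0$. Then, for some $\gamma<1$, AWSE satisfies*
$$E\|e_i[k]\|^2\le c\big(\gamma^k\|x[0]\|^2+\sigma^2\big)\tag{10}$$
*at every regular node under every attack.*

- ***(Converse)*** *For every algorithm there are two noise-free executions with causal attacks, and a node $i$ that is regular in both, whose two values of $E\|P_Ue_i[k]\|^2$ sum to at least $c\Gamma^k$ for all $k\ge1$.*

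*Proof.* *Step 1: the tail of the age.* We show that for every $\eta>\pi_\lambda$ there is a $c$ with

$$\Pr(\bar\alpha_{i\lambda}[k]>t)\le c\eta^t\qquad\text{for all }k,t\ge0.\tag{11}$$

We may assume $\eta\le1$ and $t\le k$. Fix $\eta_0\in(\pi_\lambda,\eta)$ and a set $H=F\cup F'$ with $F,F'\in\mathfrak F_i$.

If $a^H_{i\lambda}[k]>t$, then the sets $Z_i^H[s,k]$ for $k-t\le s\le k$ are nested, and each forms a $\lambda$-cut with $H$. There are at most $(t+2)^N$ nested sequences of this length, since each is determined by when every node enters it.

Fix one such sequence. It changes at no more than $N-1$ of the $t$ steps. The remaining steps form at most $N$ runs, in each of which the set is a constant $Y$. By (F1), the chain must stay in $B=B(H,Y)$ throughout that run. Conditionally on the past, the probability of staying in $B$ for $\ell$ consecutive steps is at most $\|\Pi_B^{\ell-1}\|_\infty$. By Gelfand's formula, this is at most $c\eta_0^\ell$.

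The fixed sequence therefore has probability at most $c\eta_0^{t-N+1}$. Summing over sequences and over $H$ proves (11), because $\eta_0<\eta$.

*Step 2: upper bounds.* The right side of (5) is nondecreasing in $\alpha$, so we may replace $\alpha$ by $\bar\alpha_{i\lambda}[k]$. This age depends only on the links. When it equals $a$, the noise interval in (5) has $a+n$ points, and contains time $-1$ only if $a\ge k-n+2$. By independence and (11),

$$E\|\hat z_{i\lambda}[k]-P_\lambda x[k]\|^2\le c\sum_{a=0}^{k+1}\eta^ag_\lambda(a)^2\Big((a+n)\sigma^2+\mathbf 1_{\{a\ge k-n+2\}}\|x[0]\|^2\Big).$$

Given $\gamma>\Gamma$, choose $\eta>\pi_\lambda$ with $\eta|\lambda|^2<\gamma$. Then $\eta^ag_\lambda(a)^2\le c\gamma^a$. The terms containing $x[0]$ number at most $n$ and contribute at most $c\gamma^k\|x[0]\|^2$. Taking $\sigma=0$ proves the first statement.

If $\Gamma<1$, choose $\gamma<1$. The remaining terms then sum to at most $c\sigma^2$. Bounding the stable part by (8) and Minkowski's inequality, and increasing $\gamma$ if needed, gives (10).

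*Step 3: converse.* Assume $\Gamma>0$, and let $\lambda$ and $(H,Y)$ attain it, with $H=F\cup F'$. Pick $i\in Y$ and an eigenvector $u$ of $\lambda$ with $C_ju=0$ for all $j\in Y$, taking $u$ real if $\lambda$ is real. Apply Lemma 2 to the noise-free trajectories starting at $0$ and at $\operatorname{Re}u$.

Both trajectories lie in the range of $P_U$, and the nodes of $Y$ measure zero on both. Their distance at time $k$ is $\|\operatorname{Re}(\lambda^ku)\|\ge c|\lambda|^k$. For nonreal $\lambda$, this uses the linear independence of $\operatorname{Re}u$ and $\operatorname{Im}u$.

Let $B=B(H,Y)$, and consider the event that $\mu[0],\dots,\mu[k-1]\in B$. On this event $Z_i^H[0,k]\subseteq Y$ by (F2). Node $i$ then outputs the same estimate in both executions, so $\|P_Ue_i[k]\|\ge c|\lambda|^k$ in one of them.

By the Perron–Frobenius theorem, $\Pi_B\varphi=\pi_\lambda\varphi$ for some nonnegative $\varphi$ whose largest entry is $\varphi(b)=1$. Hence the event has probability at least

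$$\Pr(\mu[0]=b)\,(\Pi_B^{k-1}\mathbf 1)(b)\ge\Pr(\mu[0]=b)\,\pi_\lambda^{k-1}.$$

This proves the third statement. If $\Gamma\ge1$, the two mean-square errors cannot both tend to zero, so no algorithm is MSS. If $\Gamma<1$, AWSE is MSS by (10). ∎

**Remark 4 (Comparison with [1, Theorem 2]).** Let $\rho$ be the spectral radius of $A$. On a strongly $(mf+1)$-robust network with $m\ge3$, that theorem requires $\rho^2\bar p<1$. Here $\bar p$ is the probability that at most $2f$ of $(m-1)f+1$ links succeed, so $\bar p\ge p^{(m-3)f+1}$.

By (9) and Lemma 3, the weaker condition $\rho^2p^{(m-2)f+1}<1$ suffices, and $m=2$ is allowed. For $\rho=2$ and $f=m=3$, the guaranteed range of erasure probabilities grows from about $p<0.04$ to $p<1/\sqrt2\approx0.71$.

In Example 1 with $f\geq1$ and $2f+1$ sources, the theorem of [1] does not apply. The exact condition there is $\rho^2p^{N-2f-1}<1$.

### B. Channels that carry one real number

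In the Bernoulli model, large packets are not needed to reach the threshold.

**Proposition 2.** *In the Bernoulli model with $\Gamma<1$, the guarantee (10) can be achieved, with different constants, by an algorithm that sends one real number per link per step. This algorithm depends on $p$.*

*Proof.* Let $M$ bound the number of reals in an AWSE message. Divide time into frames of $D\ge M$ steps. At the start of a frame, each node treats its current message as the coefficients of a polynomial of degree less than $M$. At the $\ell$-th step of the frame, it sends the value of this polynomial at $\ell$. A receiver that obtains $M$ values interpolates, and treats the result as delivered at the end of the frame.

Between regular nodes, the frames form a Bernoulli model with erasure probability $p_D\le D^Mp^{D-M+1}$. For each $\lambda$, choose $\eta_\lambda$ with $p^{\kappa_\lambda}<\eta_\lambda<|\lambda|^{-2}$. For $D$ large enough, $p_D^{\kappa_\lambda}<\eta_\lambda^D$ for all $\lambda$.

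Let $\bar\alpha'$ be the worst-case secure age of the frame sequence, counted in frames. Then

$$\bar\alpha_{i\lambda}[k]\le D\big(\bar\alpha'_{i\lambda}[\lfloor k/D\rfloor]+1\big).$$

Applying (11) to the frames gives $\Pr(\bar\alpha_{i\lambda}[k]>t)\le c\eta_\lambda^t$. Since Theorem 1 allows delays, Step 2 of the preceding proof now gives (10). ∎

This coding reduces packet size only. It does not reduce memory or computation, and the constant in (10) can become very large.

## VII. A Local Filter for Strongly Robust Networks

In this section, the adversary is $f$-local and every $\lambda\in\Lambda_U$ is real and simple. A bound $\theta\ge0$ on $\nu[t]$ for $t\ge0$ is known, while $x[0]$ is arbitrary. The plants of [1] satisfy these assumptions with $\theta=0$.

Fix $\lambda$ and write $P_\lambda=u\psi^{\mathsf T}$ with $u,\psi$ real and $\|u\|=1$. Put $z[k]=\operatorname{sign}(\lambda)^k\psi^{\mathsf T}x[k]$. For a source node $j$, define $\tilde z_j[k]$ in the same way from $\tilde x_j[k]$.

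For such a node, $\ker O_j$ is $P_\lambda$-invariant and does not contain $u$, so $\psi^{\mathsf T}$ vanishes on it. By (2) and Lemma 1, there is a number $\delta=c\theta$ with

$$\big|z[k+1]-|\lambda|z[k]\big|\le\delta\quad(k\ge0),\qquad|\tilde z_j[k]-z[k]|\le\delta\quad(k\ge n-1).$$

Every node $i$ sends a time-stamped pair $(L_i[k],U_i[k])$ of lower and upper bounds on $z[k]$. Let $\Phi(L,U)=(|\lambda|L-\delta,\ |\lambda|U+\delta)$. The *interval filter* works as follows.

1. A source node uses $(\tilde z_i[k]-\delta,\tilde z_i[k]+\delta)$ for $k\ge n-1$, and $(-\infty,\infty)$ before that.

2. Any other node stores one pair per in-neighbor, initially $(-\infty,\infty)$, and applies $\Phi$ to it at each step. When a pair stamped $s\in\{0,\dots,k-1\}$ arrives at time $k$, the node applies $\Phi^{k-s}$ to it. For that sender, it keeps the larger lower bound and the smaller upper bound of the stored and new pairs.

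3. Such a node sets $L_i[k]$ to the $(f+1)$-th largest stored lower bound and $U_i[k]$ to the $(f+1)$-th smallest stored upper bound. If $|\mathcal N_i|\le f$, it uses $(-\infty,\infty)$.

Each node estimates $z[k]$ by the point of $[L_i[k],U_i[k]]$ nearest to zero. Multiplying by $\operatorname{sign}(\lambda)^ku$ and summing over $\lambda$ gives $\hat x_i[k]$. A node needs only $A$, $C_i$, $f$, $\delta$ and its list of in-neighbors.

Define

$$\kappa_\lambda^{\rm loc}=\min_{F,Y}\sum_{i\in Y}\max\big\{0,\ |\mathcal N_i\setminus(F\cup Y)|-f\big\},$$

where $F$ is $f$-local and $\emptyset\ne Y\subseteq\mathcal V\setminus(F\cup\mathcal S_\lambda)$. An empty minimum is $\infty$.

**Theorem 3.** *Under the assumptions of this section, the interval filter has the following properties at every regular node and under every attack.*

- ***(Time-varying graphs)*** *Let $s\ge n-1$. Suppose that the steps $s,\dots,k-1$ contain $N-1$ disjoint intervals, over each of which the union of the active edges is strongly $(2f+1)$-robust w.r.t. a nonempty $\mathcal S_\lambda$. Then the error in mode $\lambda$ at time $k$ is at most $2\delta h_\lambda(k-s)$.*

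- ***(Erasure channels)*** *In the Bernoulli model, if $|\lambda|^2p^{\kappa_\lambda^{\rm loc}}<1$ for all $\lambda\in\Lambda_U$, then (10) holds with $\sigma=\theta$. In particular, it holds if $\mathcal G$ is strongly $r$-robust w.r.t. every $\mathcal S_\lambda$, where $r\ge2f+1$ and $\rho^2p^{r-2f}<1$.*

*Proof.* We first show by induction on time that every regular node's interval contains $z[k]$. This holds at source nodes, and $\Phi$ preserves valid bounds. At any other regular node, at most $f$ stored upper bounds can therefore lie below $z[k]$. So the $(f+1)$-th smallest does not. Lower bounds are symmetric. It follows that the point of the interval nearest to zero has error at most $|z[k]|$.

Fix $s\ge n-1$. Call regular source nodes *$s$-certified* from time $s$ on. Call any other regular node $s$-certified once it has received messages from $f+1$ distinct regular in-neighbors, each $s$-certified at the time of sending.

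We claim that a node that is $s$-certified at time $t$ has both bounds within $2\delta h_\lambda(t-s)$ of $z[t]$. This is clear for source nodes. One application of $\Phi$ turns a distance of at most $2\delta h_\lambda(a)$ into one of at most

$$2\delta|\lambda|h_\lambda(a)+2\delta=2\delta h_\lambda(a+1).$$

By induction, a certified non-source node thus stores $f+1$ upper bounds that are at most $z[t]+2\delta h_\lambda(t-s)$. Its own upper bound is no larger. Lower bounds are again symmetric, which proves the claim.

For the first statement, let $Y$ be the set of regular nodes that are not $s$-certified at the start of one of the intervals. If $Y\ne\emptyset$, some node of $Y$ has at least $2f+1$ in-neighbors outside $Y$ in the union graph. At least $f+1$ of them are regular, and hence certified. That node is certified by the end of the interval. There are at most $N-1$ non-source nodes, so all regular nodes are certified by time $k$.

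For the second statement, write $\kappa=\kappa_\lambda^{\rm loc}$. Call an edge *used* once it has delivered a message from an $s$-certified sender. At any step from $s$ on, suppose that the set $Y$ of uncertified regular nodes is nonempty. Each node of $Y$ has at most $f$ used incoming edges. So at least $\kappa$ unused edges lead from certified nodes into $Y$.

These edges are determined by the past, and all are erased with conditional probability at most $p^\kappa$. Otherwise a new edge becomes used, which can happen at most $|\mathcal E|$ times. Choose $\eta$ with $p^\kappa<\eta<|\lambda|^{-2}$. The probability that some regular node is not $s$-certified at time $s+t$ is then at most

$$\sum_{\ell\le\min\{t,|\mathcal E|\}}\binom t\ell\,(p^{\kappa})^{t-\ell}\le c\eta^t.$$

Let $\beta$ be the least $t\in\{0,\dots,k-n+1\}$ such that node $i$ is $(k-t)$-certified at time $k$. Then $\Pr(\beta=t)\le c\eta^t$, and on this event the error is at most $2\delta h_\lambda(t)$. With probability at most $c\eta^k$ there is no such $t$, and the error is then at most $|z[k]|\le c(|\lambda|^k\|x[0]\|+\theta h_\lambda(k))$.

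The mean-square error in mode $\lambda$ is therefore at most

$$c\theta^2\sum_{t\ge0}\eta^th_\lambda(t)^2+c\,(\eta|\lambda|^2)^k\|x[0]\|^2,$$

and the series converges. Together with (8), this proves (10).

Finally, under strong $r$-robustness, every set $Y$ in the definition of $\kappa_\lambda^{\rm loc}$ contains a node with $|\mathcal N_i\setminus(F\cup Y)|\ge r-f$. Hence $\kappa_\lambda^{\rm loc}\ge r-2f$. ∎

**Remark 5.** The count in Example 1 also gives $\kappa_\lambda^{\rm loc}=N-2f-1$. So the interval filter attains the exact threshold on those complete graphs. With $r$ sources and $N=r+1$, the graph is strongly $r$-robust and $\kappa_\lambda=r-2f$. By Theorem 2, no algorithm improves on the condition $\rho^2p^{r-2f}<1$ over the whole class of strongly $r$-robust networks.

## VIII. Conclusion

The secure age determines the minimax error of Byzantine-resilient state estimation under arbitrary losses and delays. It does so up to a constant for semisimple unstable eigenvalues, and up to a polynomial in the age in general. Its tail gives the exact mean-square stability threshold for Bernoulli and Markov erasures. The algorithm attaining these bounds can need exponentially many tables against $f$-local adversaries. The interval filter is cheap, but it needs further assumptions and we have shown it to be optimal only in the senses of Remark 5. We do not settle whether polynomial resources can attain the exact threshold on every network.
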